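# Reference Points and the Number of Fundamental Vectors of Oblique Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many fundamental vectors per orthant an oblique norm needs, in the worst case, to generate a properly nondominated point of a program with $n$ criteria and trade-off bound $M$. For $M\ge n$ the answer is $2^n-1$ if the reference point is prescribed, and $2n-1$ if it may be chosen. For every $M\ge2$ and every position of the reference point, we determine the logarithm of the answer up to an absolute constant factor. It is governed by the largest number of criteria whose distances from their reference values agree within a factor $M$.

**Key Words.** Multiple Criteria Programming, Oblique Norms, Fundamental Vectors, Reference Points, Properly Nondominated Solutions.

## 1 Introduction

Oblique norms are the absolute polyhedral norms that increase strictly on the nonnegative orthant. Schandl et al. (2002a) proved that a point is properly nondominated exactly if it is the feasible point nearest to the utopia point in some oblique norm. They proposed to express preferences through the fundamental vectors of the norm, that is, the vertices of its unit ball. These vectors are also the building blocks of the approximation method in Schandl et al. (2002b). It is natural to ask how many of them are necessary.

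The standard examples have many. With $n$ criteria, the augmented Tchebycheff norm of Steuer and Choo (1983) has $2^n-1$ fundamental vectors in each closed orthant, while the $l_\infty$ norm, which is not oblique, has one. Other quantitative aspects of norm scalarizations have been studied. Büsing et al. (2017) and Helfrich et al. (2024) analyze approximation guarantees. Neussel and Stein (2026) bound the exponent $p$ that suffices for weighted $l_p$ norms to approximate points with a given trade-off bound. The use of a movable reference point goes back to Wierzbicki (1980). We know of no earlier study of the number of fundamental vectors required.

We show that this number depends decisively on the reference point. Let the trade-off bound be $M\ge n$. A problem with only $n+1$ feasible points forces $2^n-1$ fundamental vectors per orthant when the reference point is close to the ideal point. If the reference point may be chosen, $2n-1$ suffice for every problem, and this number is optimal. The same norm also attains the optimal number $n$ of fundamental cones per orthant. Its lexicographic structure was suggested by the polytopes of Gupte and Poznanović (2016), which have $2n$ facets and quadratically many vertices.

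We also describe the transition between these extremes. Let $w$ be the largest number of criteria whose distances from their reference values agree within a factor $M$. For every $M\ge2$, the worst-case number of fundamental vectors per orthant is $2^{\Theta(w+\log n)}$. For large $M$, the base of the exponential is arbitrarily close to $2$ if the factor $M$ is adjusted by a constant independent of $n$. These bounds show how unequal the distances must be before a small norm can be guaranteed.

Section 2 contains the definitions. In Section 3 we derive the properties of fundamental vectors used for the lower bounds. Three constructions of oblique norms follow in Section 4. The main theorems are proved in Section 5, and Section 6 concludes the paper.

## 2 Problem Formulation

Throughout, $n\ge2$ and $M\ge1$. For $u,v\in\mathbb R^n$ we use the following notation.

- $u\leqq v$ and $u<v$ are componentwise inequalities. The corresponding orthants are $\mathbb R^n_{\geqq}$ and $\mathbb R^n_>$.
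- $|u|$ and $u^+$ are the componentwise absolute value and positive part.
- $[n]=\{1,\dots,n\}$. The *support* of $u$ is $\{i:u_i\ne0\}$.
- $u|_S$ agrees with $u$ on $S\subseteq[n]$ and is zero elsewhere.
- $e^j$ is the $j$th unit vector and $\mathbf 1=(1,\dots,1)$.

Let $Z\subseteq\mathbb R^n$ be the set of feasible criterion vectors of a minimization problem, and assume that $Z$ is bounded below. A point $\bar z\in Z$ has *trade-off bound* $M$ if

$$\max_i(\bar z_i-z_i)^+\le M\max_j(z_j-\bar z_j)^+\qquad\forall z\in Z.\tag{1}$$

We write $N_M$ for the set of these points. Then $N_p=\bigcup_MN_M$ is the set of *properly nondominated* points of Geoffrion (1968).

A *reference point* is a vector $r$ with $r<z$ for all $z\in Z$. A norm $\gamma$ *generates $\bar z$ from $r$* if $\bar z$ is the unique solution of

$$\min_{z\in Z}\gamma(z-r).\tag{2}$$

We call $a=\bar z-r$ the *offset*.

**Definition 2.1** A *block norm* is a norm whose unit ball is a polytope. The vertices of the ball are its *fundamental vectors*. A block norm $\gamma$ is *oblique* if $\gamma(x)=\gamma(|x|)$ for all $x$, and $\gamma(x)<\gamma(x')$ whenever $0\leqq x\leqq x'$ and $x\ne x'$.

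This is equivalent to the definition in Schandl et al. (2002a); see their Lemmas 3.7 and 3.8. By their Lemma 3.9, no facet normal of an oblique unit ball has a zero component. Hence the oblique norms are exactly the functions

$$\gamma(x)=\max_{y\in Y}\langle y,|x|\rangle\tag{3}$$

with $Y\subset\mathbb R^n_>$ finite and nonempty. The least possible $|Y|$ is the number of facets, or *fundamental cones*, per orthant. We denote it by $\kappa(\gamma)$. The number of fundamental vectors in $\mathbb R^n_{\geqq}$ is denoted by $\nu(\gamma)$.

**Definition 2.2** For $a\in\mathbb R^n_>$, let $\nu(a,M)$ be the least integer with the following property. For every $Z$, every $\bar z\in N_M$ and every reference point $r$ with $\bar z-r=a$, some oblique norm $\gamma$ with $\nu(\gamma)\le\nu(a,M)$ generates $\bar z$ from $r$.

Permuting the components of $a$, or multiplying $a$ by a positive number, does not change $\nu(a,M)$. We therefore assume

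$$a_1\le a_2\le\dots\le a_n.$$

**Definition 2.3** The *spread* of $a$ is $\rho(a)=a_n/a_1$. For $t\ge1$, the *cluster number* of $a$ is

$$w(a,t)=\max_{s>0}\,|\{i:s\le a_i\le ts\}|.$$

Note that $w(a,t^k)\le k\,w(a,t)$ for positive integers $k$.

All lower bounds will come from the point $\bar z=\mathbf 1$ of the problem

$$Z_M=\{\mathbf 1,z^1,\dots,z^n\},\qquad z^j=(1+1/M)\,e^j.$$

This point has trade-off bound $M$. The reference points of $Z_M$ are the vectors $r<0$, so the offsets are the vectors $a>\mathbf 1$. Up to scaling, every offset occurs.

## 3 Fundamental Vectors

For an oblique norm $\gamma$ let $P_\gamma=\{x\geqq0:\gamma(x)\le1\}$. Given an offset $a$, put

$$\ell(x)=\max_i(a_i-x_i)^+,\qquad g(x)=\max_j(x_j-a_j)^+.$$

**Lemma 3.1** The fundamental vectors of an oblique norm $\gamma$ in $\mathbb R^n_{\geqq}$ are the nonzero vertices of $P_\gamma$.

*Proof.* A vertex of the unit ball that lies in $P_\gamma$ is a vertex of $P_\gamma$. Conversely, let $v\neq0$ be a vertex of $P_\gamma$, so that $\gamma(v)=1$. Suppose $v=(x+x')/2$ with $x,x'$ in the unit ball. Then $(|x|+|x'|)/2\geqq v$ also lies in the unit ball, and so equals $v$ by strict monotonicity. Thus $x,x'\in P_\gamma$, which gives $x=x'=v$. □

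In particular $\nu(\gamma)\ge n$, since $P_\gamma$ has a nonzero vertex on each axis. Under sign changes, a vertex with nonempty support $S$ accounts for $2^{|S|}$ fundamental vectors in $\mathbb R^n$.

**Lemma 3.2** Let $M>1$. Suppose that $\mathbf 1$ solves (2) for $Z=Z_M$, a reference point $r$ and an oblique norm $\gamma$. Let $a=\mathbf 1-r$ and normalize $\gamma(a)=1$. Then

(i) $Mg(x)\le\max\{1,\ell(x)\}$ for all $x\in P_\gamma$;

(ii) $\kappa(\gamma)\ge n$.

*Proof.* (i) Suppose $\mu:=M(x_j-a_j)>\max\{1,\ell(x)\}$. The point $x'=a+(x-a)/\mu$ lies in $P_\gamma$. It satisfies $x'_j=a_j+1/M$ and $x'_i>a_i-1$ for $i\ne j$. Hence $0\leqq z^j-r\leqq x'$ and $z^j-r\ne x'$. This gives $\gamma(z^j-r)<1$, a contradiction.

(ii) For each $j$, some $y$ in (3) satisfies $\langle y,z^j-r\rangle\ge1\ge\langle y,\mathbf 1-r\rangle$. Then $(1+1/M)y_j\ge\|y\|_1$, so $y_j>\|y\|_1/2$. Different indices $j$ therefore require different vectors $y$. □

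The next lemma turns part (i) into information about the supports of the vertices.

**Lemma 3.3** Under the assumptions of Lemma 3.2, let $T\subseteq[n]$ and $s=\max(\{1\}\cup\{a_i:i\in T\})$. There is a random vertex $X$ of $P_\gamma$ with mean $a|_{[n]\setminus T}$. It satisfies $X_i=0$ for $i\in T$, and

$$\Pr(X_i=0)\le\frac{s}{Ma_i}\qquad\forall i\notin T.$$

*Proof.* The point $a|_{[n]\setminus T}$ lies in $P_\gamma$, so it is a convex combination of vertices. This defines $X$. Since $X\geqq0$, it vanishes on $T$. Put

$$L_i=\mathbb E(a_i-X_i)^+,\qquad G_i=\mathbb E(X_i-a_i)^+.$$

For $i\in T$ we have $L_i=a_i\le s$. For $i\notin T$ we have $L_i=G_i$.

Let $G_j$ be the largest of the $G_i$. We claim that $G_j\le s/M$, and may assume $G_j>0$. Let $A$ be the event $X_j>a_j$, and let $x=\mathbb E(X\mid A)\in P_\gamma$. Then

$$\Pr(A)(x_j-a_j)=G_j,\qquad\Pr(A)\,\ell(x)\le\max_iL_i.$$

Lemma 3.2 (i) yields

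$$MG_j\le\max\{1,L_1,\dots,L_n\}\le\max\{s,G_j\}.$$

As $M>1$, the claim follows. Finally, $a_i\Pr(X_i=0)\le L_i=G_i\le s/M$ for $i\notin T$. □

We also need a covering estimate of a standard type; compare Esmer et al. (2022). For $0<\delta<1$ let

$$\beta(\delta)=1-\delta+\delta^\delta.$$

Then $\beta(\delta)>1$, and $\beta(\delta)\to2$ as $\delta\to0$.

**Lemma 3.4** Let $\mathcal F$ be a family of subsets of a finite set $W$. If every $S\subseteq W$ contains some $F\in\mathcal F$ with $|S\setminus F|\le\delta|S|$, then $|\mathcal F|\ge\beta(\delta)^{|W|}$.

*Proof.* Let $\lambda=1/(1-\delta)$, so that $1+\lambda\delta=\lambda$. Then

$$(1+\lambda\delta^\delta)^{|W|}=\sum_{S\subseteq W}\lambda^{|S|}\delta^{\delta|S|}\le\sum_{F\in\mathcal F}\ \sum_{F\subseteq S\subseteq W}\lambda^{|S|}\delta^{|S\setminus F|}=|\mathcal F|\,\lambda^{|W|}.$$

Divide by $\lambda^{|W|}$. □

## 4 Construction of Oblique Norms with Few Fundamental Vectors

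**Definition 4.1** An oblique norm $\gamma$ is *$M$-sharp at $a$* if $a\in P_\gamma$ and $Mg(x)<\ell(x)$ for all $x\in P_\gamma\setminus\{a\}$.

Such a norm generates $\bar z\in N_M$ from any reference point $r$ with $\bar z-r=a$. Indeed, (1) says that $\ell(z-r)\le Mg(z-r)$ for $z\in Z$, so $z-r\notin P_\gamma$ unless $z=\bar z$. By homogeneity, the same holds when $\bar z-r$ is a positive multiple of $a$.

Our first construction is an explicit formula.

**Lemma 4.2** Let $K=M+1$ and $\varepsilon=1/(nM)$. Suppose that

$$c_k:=\frac1{a_k}\sum_{i<k}K^ia_i<\varepsilon\qquad\forall k\in[n].\tag{4}$$

Then a positive multiple $\gamma$ of

$$x\mapsto\varepsilon\|x\|_1+|x_n|+\max_{k\in[n]}\Big(\sum_{i<k}K^i|x_i|-c_k|x_k|\Big)\tag{5}$$

is an oblique norm that is $M$-sharp at $a$. It satisfies $\kappa(\gamma)\le n$ and $\nu(\gamma)\le2n-1$, and it has at most $2^{n+1}+2n-4$ fundamental vectors in $\mathbb R^n$.

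*Proof.* Put $f_k(x)=\sum_{i<k}K^ix_i-c_kx_k$, and define $y^k$ by

$$\langle y^k,x\rangle=\varepsilon\sum_ix_i+x_n+f_k(x).$$

By (4), $y^k>0$. Hence (5) is an oblique norm with at most $n$ fundamental cones per orthant. Normalize it so that $\gamma(a)=1$.

1. *Sharpness.* For each $j$, one of these vectors $y$ satisfies $y_j>M\sum_{i\ne j}y_i$. For $j=n$ take $y^1=(\varepsilon,\dots,\varepsilon,1+\varepsilon)$. For $j<n$ take $y^{j+1}$. Its $j$th component is $K^j+\varepsilon$, and its other components sum to at most
   $$(n-1)\varepsilon+1+K+\dots+K^{j-1}<\frac1M+\frac{K^j-1}{M}=\frac{K^j}M.$$
   Since $f_k(a)=0$ for all $k$, every $x\in P_\gamma$ satisfies $\langle y^k,x-a\rangle\le0$ for all $k$. If $x\ne a$, this implies $\ell(x)>0$. With $y$ as above, it also gives
   $$y_j(x_j-a_j)\le\ell(x)\sum_{i\ne j}y_i<y_j\,\ell(x)/M.$$
   Thus $Mg(x)<\ell(x)$.

2. *Vertices.* Let $v$ be a vertex of $P_\gamma$ whose support $S$ has at least two elements. Let $m=\min S$ and $\mu=\max_kf_k(v)\ge f_1(v)=0$. Call $k$ *active* if $f_k(v)=\mu$. Since $v$ is a vertex, the active functions $f_k$ have at least $|S|$ different restrictions to the coordinate subspace $\mathbb R^S$.

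   Suppose $\mu>0$. Then every active index exceeds $m$. Two active indices outside $S$ have no element of $S$ between them, so they give the same restriction. Hence all of $S\setminus\{m\}$ is active, and so is some $k\notin S$. The latter gives $\mu\ge K^mv_m$. But the second smallest element $m'$ of $S$ gives $\mu=K^mv_m-c_{m'}v_{m'}<K^mv_m$, a contradiction.

   So $\mu=0$. For $k>m$, the inequality $f_k(v)\le0$ forces $v_k>0$, and therefore $S=\{m,\dots,n\}$. Every active $f_k$ with $k\le m$ vanishes on $\mathbb R^S$. Consequently all $k>m$ are active. The equations $f_k(v)=0$ for $k>m$, together with $\gamma(v)=1$, determine $v$.

   Besides the $n$ nonzero vertices on the axes, there is thus at most one nonzero vertex for each $m<n$. The total number of fundamental vectors is at most $2n+\sum_{s=2}^n2^s=2^{n+1}+2n-4$. □

For example, $n=M=3$ and $a=(1,40,6440)$ give a multiple of the norm (3) with

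$$Y=\{(10,10,100),\ (370,1,100),\ (370,1450,91)\}.$$

Its nonnegative fundamental vectors have the directions $e^1$, $e^2$, $e^3$, $(0,1,160)$ and $a$.

Condition (4) requires a very large spread. For other offsets we prescribe the vertices directly, using the following criterion.

**Lemma 4.3** Let $V\subset\mathbb R^n_{\geqq}$ be a finite set that contains $a$ and has the following properties:

(i) $v-v_ie^i\in\operatorname{conv}(V)$ for all $v\in V$ and $i\in[n]$.

(ii) There is a nonnegative matrix $Q=(q_{ji})$, with all row sums less than $1/(M+1)$, such that $(v-a)^+\leqq Q(a-v)^+$ for all $v\in V$.

Then some oblique norm $\gamma$ with $\nu(\gamma)\le|V|-1$ is $M$-sharp at $a$.

*Proof.* By (i), $\operatorname{conv}(V)$ contains the box $[0,x]$ with each of its points $x$. Hence $0\in V$, and $\{x:|x|\in\operatorname{conv}(V)\}$ is the unit ball of a block norm $\gamma_0$ that is nondecreasing on $\mathbb R^n_{\geqq}$. We augment it as in Steuer and Choo (1983). For $\varepsilon>0$ put

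$$\gamma(x)=\frac{\gamma_0(x)+\varepsilon\|x\|_1}{1+\varepsilon\|a\|_1},\qquad\pi(x)=\frac{1+\varepsilon\|a\|_1}{1+\varepsilon\|x\|_1}\,x.$$

The norm $\gamma$ is oblique. On each ray of $\mathbb R^n_{\geqq}$, the map $\pi$ takes the segment $\gamma_0\le1$ onto the segment $\gamma\le1$. Since $\pi$ is projective on $\mathbb R^n_{\geqq}$, it follows that $P_\gamma=\operatorname{conv}(\pi(V))$. Also $\pi(0)=0$ and $\pi(a)=a$. Lemma 3.1 gives $\nu(\gamma)\le|V|-1$.

By (ii), $(a-v)^+\ne0$ for $v\in V\setminus\{a\}$. Increase all entries of $Q$ slightly, keeping its largest row sum $\eta$ below $1/(M+1)$. The inequalities in (ii) are then strict for $v\ne a$. So (ii) also holds for $\pi(V)$ if $\varepsilon$ is small.

Write $x\in P_\gamma\setminus\{a\}$ as a convex combination $\sum\mu_vv$ of points of $\pi(V)$. Put $L=\sum\mu_v(a-v)^+$ and $G=\sum\mu_v(v-a)^+$. Then $a-x=L-G$ and $G\leqq QL$. In particular $L\ne0$, and

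$$Mg(x)\le M\eta\|L\|_\infty<(1-\eta)\|L\|_\infty\le\ell(x).\qquad\square$$

**Lemma 4.4** Let $n\ge3$ and $A_k=a_1+\dots+a_k$. If

$$\sigma:=\sum_{k=2}^{n-1}\frac{A_{k-1}}{a_k}<\frac1{(M+2)^2},\tag{6}$$

then some oblique norm $\gamma$ with $\nu(\gamma)\le2n-1$ is $M$-sharp at $a$.

*Proof.* Let $\eta=1/(M+2)$, $H=\eta a_n$ and $A_{-1}=A_0=0$. For $0\le k<n$ we have $H-A_{k-1}\ge(\eta-\sigma)a_n>0$. Put

$$\theta_k=\frac H{H-A_{k-1}},\qquad u^k=\theta_k\,a|_{\{k+1,\dots,n\}}\quad(0\le k<n),\qquad u^n=\theta_{n-1}a_{n-1}e^{n-1}.$$

The set $V=\{0,u^0,\dots,u^n,He^1,\dots,He^{n-2}\}$ has $2n$ elements and contains $u^0=a$. We verify the two properties in Lemma 4.3.

Property (i) is clear for points on the axes. For $k<m<n$,

$$u^k-u^k_me^m=\frac{\theta_k}{\theta_m}u^m+\sum_{k<i<m}\frac{\theta_ka_i}H\,He^i.$$

The coefficients sum to $\theta_k(1-A_k/H)\le1$, so this point lies in $\operatorname{conv}(V)$. To delete the $n$th component of $u^k$ for $k\le n-2$, use the formula for $m=n-1$ with $u^n$ in place of $u^{n-1}$.

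For (ii), let $\tau_k=A_{k-1}/((\eta-\sigma)a_k)$ for $1\le k<n$. Then

$$\sum_k\tau_k=\frac\sigma{\eta-\sigma}<\frac1{M+1},\qquad(\theta_k-1)a_j\le\frac{a_j}{a_n}\tau_ka_k.$$

Set $q_{jk}=\tau_ka_j/a_n$ for $k<j$, $q_{n-1,n}=\tau_{n-1}$, and $q_{jn}=\eta$ for $j\le n-2$. Let all other entries be zero. These three kinds of entries give the required inequalities for $u^1,\dots,u^{n-1}$, for $u^n$, and for the points $He^j$, respectively.

Rows $n-1$ and $n$ have sum at most $\sum_k\tau_k$. For $j\le n-2$ we have $a_j/a_n\le\sigma<\eta$, so row $j$ has sum less than $\eta+\eta/(M+1)=1/(M+1)$. □

The last construction applies to every offset. It starts from the box $[0,a]$. Where enough large components vanish, it replaces the box in the small components by a larger polytope with few vertices.

**Lemma 4.5** Let $h,b$ be positive integers and $t=2(h+1)^2(M+1)$. If $w(a,t)\le hb$, then some oblique norm $\gamma$ with

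$$\nu(\gamma)+1\le n^2\,(24h\,2^h)^b$$

is $M$-sharp at $a$.

*Proof.* We define a set $V$, verify the two properties in Lemma 4.3, and estimate $|V|$.

Let $\lambda=1+1/h$. Divide $[n]$ into consecutive blocks $I_1,\dots,I_m$ of size $b$, the last possibly smaller. Put $I_p=\varnothing$ for $p>m$, and $J_k=I_1\cup\dots\cup I_k$.

1. *The set $V$.* For $0\le k<m$, let $D_k$ consist of all $x\geqq0$ with support in $J_k$ and
   $$\sum_{p=1}^k\lambda^{p-k}\max_{i\in I_p}\frac{x_i}{a_i}\le h+1.$$
   Then $D_k$ is the convex hull of
   $$V_k=\{0\}\cup\{(h+1)\lambda^{k-p}\,a|_S:1\le p\le k,\ S\subseteq I_p\},$$
   and $|V_k|\le n2^b$. Since $(h+1)/\lambda+1=h+1$, for $k+1<m$ we have
   $$D_k+a|_S\subseteq D_{k+1}\qquad\forall S\subseteq I_{k+1}.\tag{7}$$

   For $T\subseteq[n]$ and $k\ge0$ define
   $$\Phi_k(T)=\sum_{u\ge0}\lambda^u\,|T\cap I_{k+h+1+u}|.$$
   Consider pairs $(k,T)$ with $0\le k<m$ and $T\cap J_k=\varnothing$. Call such a pair *admissible* if $k=0$ or $\Phi_k(T)\ge b$. Call an admissible pair *terminal* if $\Phi_{k+1}(T)<b$. Let $V$ be the union, over all terminal pairs, of the sets
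   $$V(k,T)=V_k+a|_{[n]\setminus(J_k\cup T)}.$$
   The pair $(0,\varnothing)$ is terminal, so $a\in V$.

2. *Property (i).* If $(k,T)$ is admissible but not terminal, then $(k+1,T\setminus I_{k+1})$ is admissible. By (7),
   $$V(k,T)\subseteq\operatorname{conv}V(k+1,T\setminus I_{k+1}).$$
   Repeating this step shows that $V(k,T)\subseteq\operatorname{conv}(V)$ for every admissible pair.

   Now set the $i$th component of a point of $V(k,T)$ to zero. If $i\in J_k$, the result lies in $V(k,T)$. Otherwise it lies in $V(k,T\cup\{i\})$, and this pair is again admissible.

3. *Property (ii).* For $j\in I_p$ and $i\in I_{p+h+1+u}$ with $u\ge0$, put
   $$q_{ji}=\frac{h+1}b\,\lambda^u\,\frac{a_j}{a_i}.$$
   Let all other entries be zero.

   Suppose $v\in V(k,T)$ for a terminal pair, and $v_j>a_j$. Then $j\in I_p$ with $1\le p\le k$, so $\Phi_p(T)\ge\lambda^{k-p}\Phi_k(T)\ge\lambda^{k-p}b$. Since $v$ vanishes on $T$,
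   $$\sum_iq_{ji}(a_i-v_i)^+\ge\frac{h+1}b\,a_j\Phi_p(T)\ge(h+1)\lambda^{k-p}a_j=v_j.$$

   It remains to bound the row sums. The assumption $w(a,t)\le hb$ gives $a_{i+hb}>ta_i$ whenever $i+hb\le n$. For $j\in I_p$ and $i\in I_{p+h+1+u}$ we have $i-j>(h+u)b$, and hence $a_j/a_i\le t^{-1-\lfloor u/h\rfloor}$. As $\lambda^h<3$, every row sum is at most
   $$(h+1)\sum_{u\ge0}\lambda^ut^{-1-\lfloor u/h\rfloor}=\frac{h(h+1)(\lambda^h-1)}{t-\lambda^h}<\frac{2h(h+1)}{t-3}<\frac1{M+1}.$$

4. *The size of $V$.* Fix $k$ and consider the terminal pairs $(k,T)$. There are at most $2^{(h+1)b}$ choices for $T\cap J_{k+h+1}$. The remainder $T'=T\setminus J_{k+h+1}$ satisfies $\Phi_{k+1}(T')<b$. So the number of choices for $T'$ is at most
   $$\sum_{T'\subseteq[n]\setminus J_{k+h+1}}(3h)^{b-\Phi_{k+1}(T')}\le(3h)^b\prod_{u\ge0}\big(1+(3h)^{-\lambda^u}\big)^b.\tag{8}$$
   From $\lambda^u\ge1+u/h$ and $(3h)^{1/h}\ge\lambda$ we get
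   $$\sum_{u\ge0}(3h)^{-\lambda^u}\le\frac1{3h}\sum_{u\ge0}\lambda^{-u}=\frac{h+1}{3h}\le\frac23<\ln2.$$
   Thus (8) is at most $(6h)^b$. Summing over $k$ gives
   $$|V|\le n\cdot2^{(h+1)b}(6h)^b\cdot n2^b=n^2(24h\,2^h)^b.\qquad\square$$

## 5 Generating Nondominated Points with Few Fundamental Vectors

In the proofs of lower bounds we scale $a$ so that $a>\mathbf 1$. We then take $Z=Z_M$ and $r=\mathbf 1-a$, and let $\gamma$ be any oblique norm as in Lemma 3.2. These bounds therefore hold even if uniqueness in (2) is not required.

We first show that the augmented Tchebycheff norm has the optimal number of fundamental vectors when $M$ is large and the offset is balanced.

**Theorem 5.1** We always have $\nu(a,M)\le2^n-1$. Equality holds if $M\ge n$ and $\rho(a)<M/(n-1)$.

*Proof.* For the upper bound, apply Lemma 4.3 to the vertices of $[0,a]$ with $Q=0$.

For the lower bound, apply Lemma 3.3 to a set $T\ne[n]$. The sum $\sum_{i\notin T}\Pr(X_i=0)$ is less than $n/M$ if $T=\varnothing$, and at most $(n-1)\rho(a)/M$ otherwise. In both cases it is less than $1$. Hence some vertex has support exactly $[n]\setminus T$. □

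For $M\ge n$ this applies to $Z_M$ with any reference point close enough to the ideal point $0$. The norm then has at least $3^n-1$ fundamental vectors in $\mathbb R^n$. A free choice of the reference point changes the answer.

**Theorem 5.2**

(i) For all $n$ and $M$ there is an oblique norm $\gamma$ that generates every point of $N_M$, for every $Z$, from a suitable reference point, and satisfies
$$\nu(\gamma)\le2n-1,\qquad\kappa(\gamma)\le n.$$
It has at most $2^{n+1}+2n-4$ fundamental vectors in $\mathbb R^n$.

(ii) If $N_M$ is bounded, there is a single reference point from which each point of $N_M$ is generated by some oblique norm satisfying these three bounds.

(iii) If $M\ge n$, none of the three bounds can be lowered for the point $\mathbf 1\in Z_M$, whatever the reference point.

*Proof.* (i) Choose $a$ satisfying (4), and take the norm of Lemma 4.2. Since $Z$ is bounded below, $r=\bar z-sa$ is a reference point for large $s$.

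(ii) Choose $r_1,\dots,r_n$ in this order. Take $r_k$ below $\inf_{z\in Z}z_k$, and so small that the $k$th inequality in (4) holds for $a=\bar z-r$ and all $\bar z\in N_M$. Then apply Lemma 4.2.

(iii) Lemma 3.2 gives $\kappa(\gamma)\ge n$. Apply Lemma 3.3 to $T=\{1,\dots,k\}$ with $0\le k<n$. The sum $\sum_{i>k}\Pr(X_i=0)$ is less than $n/M$ for $k=0$, and at most $(n-k)/M$ otherwise. It is therefore less than $1$, so some vertex has support $\{k+1,\dots,n\}$. Together with the vertices on the axes, this gives the $2n-1$ different supports

$$\{1,\dots,n\},\ \{2,\dots,n\},\ \dots,\ \{n\},\qquad\{1\},\ \dots,\ \{n-1\}.\tag{9}$$

They account for $2^{n+1}+2n-4$ fundamental vectors in $\mathbb R^n$. □

We now turn to arbitrary offsets.

**Theorem 5.3**

(i) For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for all $n$, all $a$ and all $M\ge C$,
$$(2-\varepsilon)^{w(a,M/C)}\ \le\ \nu(a,M)+1\ \le\ Cn^2\,(2+\varepsilon)^{w(a,CM)}.$$

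(ii) For all $n$, all $a$ and all $M\ge2$,
$$\log\nu(a,M)=\Theta\big(w(a,M)+\log n\big),$$
with absolute implied constants.

*Proof.* Let $1/M\le\delta<1$. Let $W$ be a set of $w(a,\delta M)$ indices whose components $a_i$ agree within a factor $\delta M$. For $S\subseteq W$, apply Lemma 3.3 to $T=W\setminus S$. Then $s\le\max_{i\in W}a_i$, so $\Pr(X_i=0)\le\delta$ for $i\in S$. By averaging, the support of some vertex meets $W$ in a set $F\subseteq S$ with $|S\setminus F|\le\delta|S|$. Lemmas 3.1 and 3.4 give

$$\nu(a,M)+1\ge\beta(\delta)^{w(a,\delta M)}.\tag{10}$$

On the other hand, Lemma 4.5 gives, for every positive integer $h$,

$$\nu(a,M)+1\le n^2(24h\,2^h)^{\lceil w(a,t)/h\rceil},\qquad t=2(h+1)^2(M+1).\tag{11}$$

(i) Choose $h$ with $2(24h)^{1/h}\le2+\varepsilon$. Then choose $C\ge\max\{24h\,2^h,\,4(h+1)^2\}$ with $\beta(1/C)\ge2-\varepsilon$. Use (10) with $\delta=1/C$, and (11) together with $t\le CM$.

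(ii) For $M\ge2$ we have $3M/4\ge\sqrt M$ and $8(M+1)\le M^5$. Taking $\delta=3/4$ and $h=1$ yields

$$\beta(3/4)^{w(a,M)/2}\le\nu(a,M)+1\le n^2\,48^{5w(a,M)}.$$

Since also $\nu(a,M)\ge n$, the claim follows. □

In computations, the spread of the offset is limited by the available precision. We therefore consider

$$\nu^*(n,M,R)=\min\{\nu(a,M):a\in\mathbb R^n_>,\ \rho(a)\le R\}.$$

**Corollary 5.4**

(i) For $M\ge2$ and $R\ge1$, with absolute implied constants,
$$\log\nu^*(n,M,R)=\Theta\Big(\frac n{1+\log_MR}+\log n\Big).$$

(ii) Let $\alpha>0$ be a noninteger, $k=\lceil\alpha\rceil$ and $\varepsilon\in(0,1)$. There are constants $C$ and $M_0$ such that, for all $n$ and all $M\ge M_0$,
$$(2-\varepsilon)^{\lceil n/k\rceil}\le\nu^*(n,M,M^\alpha)+1\le Cn^2(2+\varepsilon)^{\lceil n/k\rceil}.$$

*Proof.* (i) Let $k=1+\lfloor\log_MR\rfloor$. If $\rho(a)\le R$, then $w(a,M)\ge n/k$. Conversely, distribute the components of $a$ as evenly as possible over the values $1,M,\dots,M^{k-1}$. Then $\rho(a)\le R$ and $w(a,M)\le2\lceil n/k\rceil$. Apply Theorem 5.3 (ii).

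(ii) Take $C$ from Theorem 5.3 (i). For large $M$,

$$(2CM)^{k-1}\le M^\alpha\le(M/C)^k.$$

Thus $\rho(a)\le M^\alpha$ implies $w(a,M/C)\ge\lceil n/k\rceil$. Conversely, an even distribution over the values $(2CM)^j$, $0\le j<k$, has spread at most $M^\alpha$ and $w(a,CM)=\lceil n/k\rceil$. □

By (i), a polynomial number of fundamental vectors per orthant can be guaranteed exactly when $\log_MR=\Omega(n/\log n)$. The optimal number $2n-1$ requires a larger spread.

**Theorem 5.5** Let $M\ge n\ge3$. Condition (6) implies $\nu(a,M)=2n-1$. Conversely, $\nu(a,M)=2n-1$ implies

$$a_k\ge M(M-1)\,a_{k-1}\qquad k=2,\dots,n-1.$$

Consequently,

$$\big(M(M-1)\big)^{n-2}\le\inf\{\rho(a):\nu(a,M)=2n-1\}\le\big(n(M+2)^2\big)^{n-2}.$$

*Proof.* The first statement follows from Lemma 4.4 and Theorem 5.2 (iii).

Now suppose $\nu(\gamma)=2n-1$. Then $P_\gamma$ has exactly one vertex for each support in (9), and no other nonzero vertex. Fix $k$ with $2\le k\le n-1$, and let $He^{k-1}$ be the vertex with support $\{k-1\}$. Lemma 3.2 (i) gives $H\le a_{k-1}+a_n/M$.

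Apply Lemma 3.3 to $T=\{k\}$. The only vertex $v$ with $v_k=0<v_{k-1}$ is $He^{k-1}$, so it has probability $a_{k-1}/H$. Its $n$th component is zero, and therefore $a_{k-1}/H\le a_k/(Ma_n)$. Hence

$$Ma_na_{k-1}\le a_k(a_{k-1}+a_n/M)\le a_n(a_{k-1}+a_k/M).$$

This gives $a_k\ge M(M-1)a_{k-1}$, and with it the lower bound on the spread.

For the upper bound, let $K=n(M+2)^2$. Put $a_k=K^{k-1}$ for $k<n$, and $a_n=a_{n-1}$. Then $\rho(a)=K^{n-2}$, and (6) holds because $\sigma<(n-2)/(K-1)\le(M+2)^{-2}$. □

Finally, the characterization of Schandl et al. (2002a) takes the following form.

**Corollary 5.6** For $\bar z\in Z$, the following are equivalent:

(i) $\bar z\in N_p$.

(ii) Some oblique norm with at most $2n-1$ fundamental vectors and at most $n$ fundamental cones per orthant generates $\bar z$ from some reference point.

If either number is lowered, the equivalence fails for $Z=Z_M$ with $M\ge n$.

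*Proof.* Assume (ii). For each $z\in Z$, some $y$ in (3) satisfies $\langle y,z-\bar z\rangle\ge0$. Hence (1) holds with $M=\max\{\|y\|_1/y_i:y\in Y,\ i\in[n]\}$. The remaining statements follow from Theorem 5.2. □

## 6 Conclusions

The choice of the reference point does not affect which points oblique norms can generate, but it governs how many fundamental vectors they need. For $M\ge n$, the worst-case number per orthant ranges from $2n-1$ to $2^n-1$. For $M\ge2$, its logarithm has the order of $w(a,M)+\log n$. The reduction has a numerical price: for fixed $n\ge3$ and large $M$, the value $2n-1$ is first reached at a spread of order $M^{2n-4}$.

These results concern the explicit description of a norm by its fundamental vectors. They do not bound the time needed to solve (2), since a norm with many fundamental vectors may have a short formula. The trade-off bound and the spread are measured in the same fixed units of the criteria. We have not determined the exact exponential rate when the cluster numbers $w(a,M/C)$ and $w(a,CM)$ differ substantially.
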